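# High-Accuracy Weighted Low Rank Approximation: An ETH-Tight Exponent for Every Block Weight Pattern

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighted low rank approximation asks for a matrix $X$ of rank at most $k$ minimizing $\sum_{i,j}W_{ij}^2(A_{ij}-X_{ij})^2$. The singular value decomposition (SVD) solves it when $W$ has rank one. Razenshteyn, Song and Woodruff asked which other weight matrices are tractable, and gave a $(1+\varepsilon)$-approximation in time $n^{O(k^2r/\varepsilon)}$ for weights of rank $r$.

We answer their question at high accuracy, for every class of weights closed under repeating rows and columns. Let $\rho$ be the largest rank of a connected component of the entrywise square of $W$. We give a deterministic algorithm whose running time is $n^{O(1+k^2(\rho-1))}$ times a polynomial in the bit length of the entries and the number of bits of accuracy. Conversely, fix any rational non-negative pattern and any $k$, and consider the weights obtained by repeating the pattern's rows and columns. Under the Exponential Time Hypothesis (ETH), our exponent is optimal for these weights up to an absolute constant factor, already for relative error $1/\mathrm{poly}(n)$. If $k$ is part of the input, every pattern with $\rho\ge2$ is NP-hard at this accuracy.

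For fixed $k$ and $r$, the algorithm also finds high-accuracy rank-$k$ solutions of linear matrix equations with $r$ terms in polynomial time, in both the Frobenius and the spectral norm.

**Categories and Subject Descriptors:** F.2.1, Computations on matrices

**General Terms:** Algorithms, Theory

**Keywords:** low rank approximation, quadratic maps, semi-algebraic sets, dichotomy theorems

## 1. INTRODUCTION

Fitting a low rank matrix to data is one of the few non-convex problems that can be solved globally and to any precision. The SVD does so when all entries matter equally. Often they do not: some are noisier than others, and some are missing. One then chooses a non-negative weight matrix $W$ and considers

$$\mathrm{cost}(X)=\|W\circ(A-X)\|_F^2,\qquad \mathrm{OPT}=\inf_{\mathrm{rank}(X)\le k}\mathrm{cost}(X),$$

where $\circ$ is the entrywise product. If $W$ has zero entries, the infimum need not be attained.

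The problem goes back to Young [21]. Rank-one weights can be absorbed into $A$ by scaling rows and columns. Other weights can create spurious local minima [18], and with unrestricted weights the problem is NP-hard even for $k=1$ [7]. Algebraic methods solve small instances exactly [14].

Razenshteyn, Song and Woodruff [15] proposed to measure the difficulty by a parameter of $W$, with no assumption on $A$. Their randomized algorithm for weights of rank $r$ takes time $n^{O(k^2r/\varepsilon)}$, and comes within a factor $1+\varepsilon$ of the best solution of at most exponential norm. They gave a faster scheme for $r$ distinct columns, and a $2^{\widetilde\Omega(r)}$ lower bound under an average-case hypothesis. Later work treats regularized objectives [1], relaxes the rank of the output [4, 13, 20], or improves the dependence on $n$ for special inputs [11]. To our knowledge, no algorithm polynomial in $n$ and $1/\varepsilon$ has been published for general weights of constant rank, even for constant $k$. Two questions remain.

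- *Do the weights studied in [15] admit what the SVD provides, namely a running time polynomial in the number of bits of accuracy?*
- *Is there a parameter that determines the complexity of each weight pattern, rather than only bounding it from above?*

### 1.1 Our Results for Weighted Low Rank Approximation

Input matrices have at most $n\ge2$ rows and columns, and their entries are rationals of at most $\beta$ bits. We assume $1\le k\le n$ and $W\ne0$.

The *graph* of $W$ is the bipartite graph that joins row $i$ to column $j$ when $W_{ij}>0$. Each connected component determines a submatrix of $W\circ W$. Let $\rho(W)$ be the largest rank of these submatrices, and put

$$\kappa=k^2(\rho(W)-1).$$

**THEOREM 1.1.** *(Algorithm) Given $A$, $W$, $k$ and $\tau\in(0,1)$, a deterministic algorithm outputs rational matrices $U,V$ with $k$ columns such that*

$$\mathrm{cost}(UV^\top)\le\mathrm{OPT}+\tau$$

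*in time $n^{O(1+\kappa)}\,\mathrm{poly}(\beta,\log(1/\tau))$. Within the same time bound one can decide whether $\mathrm{OPT}=0$ and, if it is not, achieve cost at most $(1+\tau)\mathrm{OPT}$.*

If $W$ has rank $r$, then $\rho\le r(r+1)/2$. If it has $r$ distinct columns, then $\rho\le r$. So for fixed $k$ and $r$, both settings of [15] can be solved to high accuracy in polynomial time, with no bound on the norm of the solution. Some full-rank weights are also covered: $W_{ij}=|i-j|$ has $\rho\le3$.

Our main result is a converse that holds pattern by pattern. A *blow-up* of a matrix $W_0$ is obtained by repeating its rows and columns. This does not change $\rho$.

**THEOREM 1.2.** *(Hardness of Every Pattern) There is an absolute constant $C$ with the following property. Fix any rational non-negative $W_0$. Consider the task of estimating $\mathrm{OPT}$ within a factor $1+n^{-C}$, where $W$ is a blow-up of $W_0$ and the entries of $A$ have $O(\log n)$ bits.*

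*(a) Under ETH there are absolute constants $c,\kappa_0>0$ such that, for every fixed $k$ with $\kappa\ge\kappa_0$, the task cannot be solved in time $O(n^{c\kappa})$.*

*(b) If $\rho(W_0)\ge2$ and $k$ is part of the input, the task is NP-hard.*

When $\kappa<\kappa_0$, the exponent in Theorem 1.1 is a constant. Thus, under ETH, the optimal exponent on the blow-ups of any pattern is $\Theta(1+k^2(\rho-1))$. Part (b) applies already to $W_0=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, which is unweighted approximation with one missing block.

**COROLLARY 1.3.** *(Dichotomy) Let $\mathcal W$ be a class of rational weight matrices closed under blow-ups. Call it tractable if $\mathrm{OPT}$ can be estimated within $1+\varepsilon$ in time $\mathrm{poly}(n,\beta,1/\varepsilon)$ for all $A$ and all $W\in\mathcal W$.*

*(a) For each fixed $k$, under ETH, $\mathcal W$ is tractable if and only if $\rho$ is bounded on $\mathcal W$.*

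*(b) If $k$ is part of the input and $\mathrm P\ne\mathrm{NP}$, then $\mathcal W$ is tractable if and only if $\rho=1$ throughout $\mathcal W$.*

*In the tractable cases, the dependence on $\varepsilon$ can be made polynomial in $\log(1/\varepsilon)$.*

These results also determine the worst case over weights of rank $r\ge2$. The Gram matrix of the vectors $e_i+e_j$, $1\le i\le j\le r$, has rank $r$ and a connected graph. Its entrywise square is the Gram matrix of a basis of the symmetric $r\times r$ matrices, so $\rho=r(r+1)/2$. Under ETH, the high-accuracy exponent for rank-$r$ weights is therefore $\Theta(k^2r^2)$.

Our lower bounds need repeated rows and columns, and inverse polynomial accuracy. They do not classify approximation with constant $\varepsilon$, which is the regime of the lower bound in [15].

### 1.2 Other Results

The algorithm does not need the weights to act entrywise. It extends to correlated weights, in the sense of [12], that are short sums of Kronecker products.

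**THEOREM 1.4.** *(Kronecker Structure) Let*

$$f(X)=c_0+\langle B,X\rangle+\sum_{t=1}^r\langle X,P_tXQ_t^\top\rangle$$

*have rational coefficients. The infimum $f^*$ over matrices of rank at most $k$ can be computed exactly, as an algebraic number or $-\infty$, in time $T=n^{O(k^2r)}\mathrm{poly}(\beta)$. If it is finite, then $f^*=0$ or $|f^*|\ge2^{-T}$, and rational factors of value at most $f^*+\tau$ can be found in time $T\cdot\mathrm{poly}(\log(1/\tau))$.*

The residual $\|A-\sum_{t\le r}P_tXQ_t^\top\|_F^2$ has this form with $r^2$ terms. In particular, the optimal rank-$k$ residual of a Sylvester or Lyapunov equation can be computed in time $n^{O(k^2)}\mathrm{poly}(\beta)$. A closed form is known for one term [6], while equations with more terms are usually treated by local methods [19].

**THEOREM 1.5.** *(Spectral Norm) For rational data, one can minimize $\|A-\sum_{t\le r}P_tXQ_t^\top\|_2$ over matrices of rank at most $k$, up to additive error $\tau$, in time $n^{O(k^2r^2)}\mathrm{poly}(\beta,\log(1/\tau))$. This includes $\|W\circ(A-X)\|_2$ for $W$ of rank $r$.*

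The exponent $\kappa$ also has a geometric meaning that needs no complexity assumption.

**THEOREM 1.6.** *(Number of Basins) Fix a rational non-negative $W_0$ with a connected graph, and fix $k$ with $\kappa\ge64$. Consider the set $\{X:\mathrm{rank}(X)\le k,\ \mathrm{cost}(X)\le t\}$. Its largest possible number of connected components, over all $A$, all $t$ and all blow-ups of $W_0$ with at most $n$ rows and columns, is $n^{\Theta(\kappa)}$ as $n\to\infty$.*

### 1.3 Our Techniques

**Gram Matrices in Place of Sketches.** As in [15], we reduce the number of variables and then call a polynomial system solver. There the variables describe random sketches of the factors, which costs a factor $1+\varepsilon$. We observe that $\mathrm{cost}(UV^\top)$ is exactly a function of $O(k^2\rho)$ quadratic forms in $(U,V)$ on each component.

Systems with few quadratic forms are tractable by work of Barvinok [2] and of Grigoriev and Pasechnik [8]. Shi and Wu [17] used related structure to obtain additive approximations over separable quantum states. The optimization theorem in [8] is stated with its proof deferred, so Section 3 gives a short version of their method that covers unattained infima.

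**Perturbing a Degenerate Instance.** For the lower bound we have no control over the pattern. We put an identity matrix in every block of $A$. If the graph is connected, the optimal solutions put the same rank-$k$ projector $ZZ^\top$ in every observed block, and all projectors tie. We then perturb $A$ so that the tie is broken only at second order. This is in the spirit of perturbation gadgets for local Hamiltonians [10].

**Two Laplacians.** Movements of the factors orthogonal to $Z$ are governed by the Laplacian of the weighted graph. Movements within the span of $Z$ are governed by its signless Laplacian. The difference between the two responses is a bilinear form of rank at least $\rho-1$. This lets us impose $\rho-1$ arbitrary matrix equations $Z^\top H_jZ=0$.

**Using Every Entry.** These matrix equations contain $\Theta(\kappa)$ scalar equations. One more constraint, which comes at no extra cost in rank, lets us address them individually. Three scalar equations then select one item from a list of length $\Omega(n)$.

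## 2. PRELIMINARIES

**Notation.** We write $\langle X,Y\rangle=\mathrm{tr}(X^\top Y)$, $\|\cdot\|_F$ for the associated norm, and $\|\cdot\|_2$ for the spectral norm. The adjugate of $T$ is $\mathrm{adj}(T)$. Projectors are orthogonal. A *frame* is a matrix $Z\in\mathbb R^{d\times k}$ with $Z^\top Z=I$.

**THEOREM 2.1** ([3]; see also [16]). *Let $F_1,\dots,F_s$ be integer polynomials in $v$ variables, of degree at most $d\ge2$, with coefficients of at most $\beta$ bits. In time $(sd)^{O(v)}\mathrm{poly}(\beta)$ one can:*

*(a) describe $\{t\in\mathbb R:\exists y\ F_1(y)<t\}$ by sign conditions on univariate integer polynomials of degree $d^{O(v)}$ and bit size $\beta d^{O(v)}$;*

*(b) decide whether $F_1>0,\dots,F_s>0$ has a real solution, and output a rational solution if so.*

**THEOREM 2.2** ([8, Corollary 1.4]). *If $h:\mathbb R^N\to\mathbb R^m$ is a quadratic map and $p$ is a polynomial of degree $d$, then the zero set of $p(h(x))$ has $(dN)^{O(m)}$ connected components.*

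By the sparsification lemma [9], ETH is equivalent to the following statement.

**ASSUMPTION 2.3.** *There is $\gamma_0>0$ such that satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided in time $O(2^{\gamma_0\nu})$.*

## 3. FEW QUADRATIC FORMS

Let $H_1,\dots,H_m$ be real symmetric $N\times N$ matrices, and put $h(x)=(x^\top H_jx)_{j\le m}$. Let $\Theta=\mathrm{diag}(1,\dots,N)$. For $J\subseteq[N]$ with $|J|\le m$, define

$$x_J(\lambda,\mu,y)=\mathrm{adj}\Big(\sum_{j=1}^m\lambda_jH_j+\sum_{j=0}^m\mu_j\Theta^j\Big)\,y,$$

where $y\in\mathbb R^N$ is supported on $J$. This is a polynomial map of degree at most $N$ in at most $3m+1$ variables. The deformation in the next proof follows [8].

**LEMMA 3.1.** *The values $h(x_J(\lambda,\mu,y))$, over all $J,\lambda,\mu,y$, are dense in $h(\mathbb R^N)$.*

PROOF. Put $H_0=0$. Call $t\in\mathbb C$ *bad* if, for some nonzero $\lambda\in\mathbb C^{m+1}$, the matrix $\sum_{j=0}^m\lambda_j(tH_j+\Theta^j)$ has a kernel of dimension greater than $m$. This condition defines a Zariski closed subset of $\mathbb C\times\mathbb P^m$. Projective space is complete, so the set of bad $t$ is Zariski closed. The value $0$ is not bad, since a nonzero polynomial of degree at most $m$ has at most $m$ roots. Hence only finitely many $t$ are bad.

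Fix $x_0\in\mathbb R^N$ and a large real $t$ that is not bad. Put $\widetilde H_j=H_j+\Theta^j/t$, so that $\widetilde H_0=I/t$. Let $x$ have minimum norm subject to

$$x^\top\widetilde H_jx=x_0^\top\widetilde H_jx_0\qquad(1\le j\le m).$$

Then $\|x\|\le\|x_0\|$, and so $\|h(x)-h(x_0)\|_\infty\le N^m\|x_0\|^2/t$.

At a constrained minimum, the gradients of the objective and the constraints are linearly dependent. Thus $Tx=0$ for some $T=\sum_{j=0}^m\lambda_j\widetilde H_j$ with real $\lambda\ne0$. The projector $\Pi$ onto $\ker T$ has rank at most $m$, so at most $m$ of its columns span its range. Therefore $x=\Pi y$ for some $y$ supported on a set $J$ with $|J|\le m$. Since $T$ is symmetric,

$$x=\lim_{\sigma\to0}\sigma(T+\sigma I)^{-1}y.$$

For small $\sigma\ne0$, the vector under the limit lies in the image of $x_J$, because the scalar $\sigma/\det(T+\sigma I)$ can be absorbed into $y$. Letting $t\to\infty$ completes the proof. ∎

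## 4. ADDITIVE AND MULTIPLICATIVE APPROXIMATION

PROOF OF THEOREM 1.4. For $X=UV^\top$ we have

$$f(UV^\top)=c_0+\langle B,UV^\top\rangle+\sum_{t=1}^r\langle U^\top P_tU,\ V^\top Q_tV\rangle.\tag{1}$$

View $(U,V)$ as a vector $x\in\mathbb R^N$ with $N\le2nk$. Then (1) is a polynomial of degree two in $m=2k^2r+1$ quadratic forms of $x$. These are $\langle B,UV^\top\rangle$ and the entries of the matrices $U^\top P_tU$ and $V^\top Q_tV$.

Substitute the map $x_J$ for these forms into (1), and call the resulting polynomial $F_J$. By Lemma 3.1 and continuity,

$$f^*=\min_J\ \inf F_J.$$

There are $N^{O(m)}$ sets $J$. Each $F_J$ has $O(m)$ variables, degree at most $4N$, and coefficients of $\mathrm{poly}(N,m,\beta)$ bits. It can be expanded by interpolation in time $N^{O(m)}\mathrm{poly}(\beta)$.

After clearing denominators, Theorem 2.1(a) describes the interval $(\inf F_J,\infty)$. A finite endpoint must be a root of one of the nonzero polynomials in this description. Isolating and comparing roots gives $f^*$ exactly. Cauchy's bound on the nonzero roots of an integer polynomial gives the lower bound on $|f^*|$.

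Finally, choose a rational $t$ with $f^*<t\le f^*+\tau$. Apply Theorem 2.1(b) to $t-F_J>0$ for a minimizing $J$. Evaluating $x_J$ at the resulting point gives rational factors $U,V$. ∎

PROOF OF THEOREM 1.1. Different components of the graph involve disjoint rows of $U$ and of $V$. We can therefore solve each component separately, with error $\tau/n$. Isolated vertices receive zero rows. Let $M$ be the submatrix of $W\circ W$ on a nontrivial component, and let $r$ be its rank.

If $r=1$, the weights on this component are $\xi\zeta^\top$ for positive rational vectors $\xi,\zeta$. Scaling rows and columns reduces the problem to the SVD, which can be computed to the required accuracy in polynomial time. A nonzero optimum is then at least $2^{-\mathrm{poly}(n,\beta)}$.

If $r\ge2$, use Gaussian elimination to write $M=\sum_{t\le r}\xi_t\zeta_t^\top$. Then

$$\mathrm{cost}(X)=\mathrm{cost}(0)-2\langle M\circ A,X\rangle+\sum_{t=1}^r\langle X,\mathrm{diag}(\xi_t)\,X\,\mathrm{diag}(\zeta_t)\rangle.$$

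Theorem 1.4 applies, and $k^2r\le2\kappa$. This proves the additive guarantee.

Both cases give a computable $\gamma=2^{-n^{O(1+\kappa)}\mathrm{poly}(\beta)}$ such that $\mathrm{OPT}=0$ or $\mathrm{OPT}\ge\gamma$. Additive error $\gamma/2$ distinguishes the two possibilities. In the second, additive error $\tau\gamma$ gives relative error $\tau$. ∎

## 5. THE SPECTRAL NORM

PROOF OF THEOREM 1.5. Let $\theta>0$ be a rational number that is not a singular value of $A$. We test whether error less than $\theta$ is achievable. Define

$$T=\begin{pmatrix}\theta I&A\\A^\top&\theta I\end{pmatrix},\quad Y=\begin{pmatrix}[P_1U\cdots P_rU]&0\\0&[Q_1V\cdots Q_rV]\end{pmatrix},\quad \Omega=\begin{pmatrix}0&I_{kr}\\I_{kr}&0\end{pmatrix}.$$

Here $T$ is invertible and $\Omega^{-1}=\Omega$. The error of $UV^\top$ is less than $\theta$ exactly when $T-Y\Omega Y^\top\succ0$. Computing the inertia of $\left(\begin{smallmatrix}T&Y\\Y^\top&\Omega\end{smallmatrix}\right)$ from its two Schur complements gives

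$$\mathrm{In}(\Omega)+\mathrm{In}(T-Y\Omega Y^\top)=\mathrm{In}(T)+\mathrm{In}(\Omega-Y^\top T^{-1}Y).$$

So the condition says that $\Omega-Y^\top T^{-1}Y$ is nonsingular with a prescribed signature. This is an open condition on the entries of $Y^\top T^{-1}Y$, which are $4k^2r^2$ quadratic forms in $(U,V)$.

By Lemma 3.1, if the condition holds anywhere, it holds on the image of some $x_J$. For each $J$, apply Theorem 2.1(b) to the leading principal minors of $T-Y\Omega Y^\top$. These have degree $\mathrm{poly}(n)$ in $O(k^2r^2)$ variables. This decides the test and returns factors when it succeeds.

Now perform a binary search on $\theta$, choosing each test point in the middle third of the current interval and avoiding the at most $n$ singular values of $A$. For weights of rank $r$, take $P_t,Q_t$ diagonal and replace $A$ by $W\circ A$. ∎

## 6. EMBEDDING EQUATIONS IN AN ARBITRARY PATTERN

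Fix a rational non-negative $p\times q$ matrix $M$ of squared weights, with a connected graph and rank $\rho=s+1\ge2$. We use $a$ for row vertices, $b$ for column vertices, and $u,v$ for vertices of either kind. In this section, implied constants depend only on $M$, and not on $d$ or $k$. A matrix is $O(\delta)$ if its Frobenius norm is.

Repeat each row and column $d\ge k$ times. In terms of $d\times d$ blocks,

$$\mathrm{cost}(X)=\sum_{a,b}M_{ab}\|A_{ab}-X_{ab}\|_F^2,\qquad X_{ab}=U_aV_b^\top.$$

For symmetric $d\times d$ matrices $D,H_1,\dots,H_s$ and a frame $Z$, define

$$\Phi(Z)=\|(I-ZZ^\top)DZ\|_F^2+\sum_{j=1}^s\|Z^\top H_jZ\|_F^2.$$

Thus $\Phi(Z)=0$ means that the span of $Z$ is invariant under $D$ and that every form $H_j$ vanishes on it.

**THEOREM 6.1.** *(Embedding) There is $K=K(M)$ with the following property. Suppose $D,H_1,\dots,H_s$ are rational and have Frobenius norm at most $\delta\le1/K$. With $O(1)$ matrix operations one can construct a rational matrix $A$ and a rational number $\omega$ such that:*

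*(a) every frame $Z$ is matched with some $X$ of rank at most $k$;*

*(b) every $X$ of rank at most $k$ with $\mathrm{cost}(X)\le\omega+\rho\delta^2$ is matched with some frame $Z$.*

*Here $X$ and $Z$ are matched if*

$$|\mathrm{cost}(X)-\omega-\Phi(Z)|\le K\delta^3\quad\text{and}\quad\|X_{ab}-ZZ^\top\|_F\le K\delta\ \text{ whenever }M_{ab}>0.$$

Since $\Phi\le\rho\delta^2$ everywhere, the theorem implies

$$|\mathrm{OPT}-\omega-\min_Z\Phi(Z)|\le K\delta^3.\tag{2}$$

### 6.1 Two Laplacians

Let $\mathcal L$ be the Laplacian of the graph, so that $x^\top\mathcal Lx=\sum_{a,b}M_{ab}(x_a-x_b)^2$. Its kernel consists of the constant vectors. Let $G$ be its pseudoinverse, which is symmetric and rational. For families of matrices $(x_v)$ and $(r_v)$ of a common shape, put

$$q_\pm(x;r)=\sum_{a,b}M_{ab}\|x_a\pm x_b\|_F^2-2\sum_v\langle r_v,x_v\rangle.$$

**CLAIM 6.2.** *If $\sum_ar_a=\sum_br_b=0$, then*

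$$\min_xq_-=-\sum_{u,v}G_{uv}\langle r_u,r_v\rangle,\qquad\min_xq_+=\min_xq_-+4\sum_{a,b}G_{ab}\langle r_a,r_b\rangle.$$

*Both minima are attained at linear combinations of the $r_v$ with coefficients depending only on $M$.*

PROOF. Work entry by entry. The vector $r$ sums to zero, so it lies in the range of $\mathcal L$, and $x=Gr$ minimizes $q_-$. Negating every $x_b$ and every $r_b$ turns $q_+$ into $q_-$ and preserves the hypothesis. This reverses the sign of the mixed terms $-2\sum_{a,b}G_{ab}\langle r_a,r_b\rangle$ in the minimum. ∎

**CLAIM 6.3.** *On vectors $\xi\in\mathbb R^p$ and $\zeta\in\mathbb R^q$ that each sum to zero, the bilinear form $\sum_{a,b}G_{ab}\xi_a\zeta_b$ has rank at least $s$.*

PROOF. Let $\zeta$ lie in the right kernel of the form. The row part of the vector $G(0,\zeta)$ is orthogonal to every zero-sum $\xi$, so it is constant. Subtracting this constant from all coordinates gives a vector $(0,y)$ with $\mathcal L(0,y)=(0,\zeta)$.

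The row equations say that $My=0$. The column equations say that $\zeta_b=(\sum_aM_{ab})y_b$. So the right kernel has dimension at most $q-\rho$, inside a space of dimension $q-1$. ∎

### 6.2 The Construction

By Claim 6.3 there are rational zero-sum vectors $\xi^1,\dots,\xi^s$ and $\zeta^1,\dots,\zeta^s$ such that $4\sum_{a,b}G_{ab}\xi_a^i\zeta_b^j$ equals $1$ if $i=j$ and $0$ otherwise. Put $D_1=D$ and $D_j=0$ for $j>1$, and define

$$R_a=\sum_j\xi_a^j(H_j+D_j),\qquad R_b=\sum_j\zeta_b^j(H_j-D_j).$$

Then $\sum_aR_a=\sum_bR_b=0$. For every frame $Z$,

$$4\sum_{a,b}G_{ab}\langle Z^\top R_aZ,Z^\top R_bZ\rangle=\sum_j\|Z^\top H_jZ\|_F^2-\|Z^\top DZ\|_F^2.\tag{3}$$

Next choose symmetric matrices $F_{ab}$ with

$$\sum_bM_{ab}F_{ab}=R_a,\qquad\sum_aM_{ab}F_{ab}=R_b.$$

To find them, set $F_{ab}=0$ outside a spanning tree and solve by removing leaves. The last equation holds because the row and column totals agree. Each $F_{ab}$ is a fixed rational combination of the $R_v$, so $F_{ab}=O(\delta)$. Also $\sum_{a,b}M_{ab}F_{ab}=0$.

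With $\mu=\sum_{a,b}M_{ab}$, set

$$B=-\frac1{2\mu}\Big(D^2+\sum_{u,v}G_{uv}R_uR_v\Big),\qquad A_{ab}=I+F_{ab}+B,\qquad\omega=\sum_{a,b}M_{ab}\big(\|A_{ab}\|_F^2-k\big).$$

We have $B=O(\delta^2)$. For every projector $\Pi$ we also have $\langle B,\Pi\rangle=O(\delta^2)$, since $|\langle R_uR_v,\Pi\rangle|\le\|R_u\|_F\|R_v\|_F$, and likewise for $D^2$.

Write $e(X_{ab})=\|I-X_{ab}\|_F^2-(d-k)$. Expanding the squares gives, for any projector $\Pi$,

$$\mathrm{cost}(X)-\omega=\sum_{a,b}M_{ab}\Big(e(X_{ab})-2\langle F_{ab}+B,\,X_{ab}-\Pi\rangle\Big)-2\mu\langle B,\Pi\rangle.\tag{4}$$

### 6.3 Proof of Theorem 6.1

**Expansion.** Fix a frame $Z$ and put $\Pi=ZZ^\top$. Suppose that every $U_a$ and every $V_b$ equals $Z+O(\delta)$. Write

$$U_a=Z+ZS_a+Y_a,\qquad V_b=Z+ZS_b^\top+Y_b,$$

where $Z^\top Y_v=0$ and all $S_v,Y_v$ are $O(\delta)$. The deviation $\Delta_{ab}=X_{ab}-\Pi$ is

$$\Delta_{ab}=Z(S_a+S_b)Z^\top+Y_aZ^\top+ZY_b^\top+(ZS_a+Y_a)(ZS_b^\top+Y_b)^\top.$$

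The first three terms are mutually orthogonal, and the last is $O(\delta^2)$. Moreover $\langle I-\Pi,\Delta_{ab}\rangle=\langle Y_a,Y_b\rangle$. Hence

$$e(X_{ab})=\|\Delta_{ab}\|_F^2-2\langle I-\Pi,\Delta_{ab}\rangle=\|S_a+S_b\|_F^2+\|Y_a-Y_b\|_F^2+O(\delta^3).$$

Because $F_{ab}$ is symmetric,

$$\langle F_{ab}+B,\Delta_{ab}\rangle=\langle Z^\top F_{ab}Z,S_a+S_b\rangle+\langle(I-\Pi)F_{ab}Z,Y_a+Y_b\rangle+O(\delta^3).$$

Substituting into (4) gives

$$\mathrm{cost}(X)-\omega=q_+\big(S;(Z^\top R_vZ)_v\big)+q_-\big(Y;((I-\Pi)R_vZ)_v\big)-2\mu\langle B,\Pi\rangle+O(\delta^3).\tag{5}$$

**Optimization.** We minimize the two quadratic terms of (5) by Claim 6.2. The minimizers are $O(\delta)$ and satisfy $Z^\top Y_v=0$, so they are admissible. Using

$$\langle Z^\top R_uZ,Z^\top R_vZ\rangle+\langle(I-\Pi)R_uZ,(I-\Pi)R_vZ\rangle=\langle R_uZ,R_vZ\rangle,$$

the two minima add up to

$$-\sum_{u,v}G_{uv}\langle R_uZ,R_vZ\rangle+4\sum_{a,b}G_{ab}\langle Z^\top R_aZ,Z^\top R_bZ\rangle.$$

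The term $-2\mu\langle B,\Pi\rangle$ cancels the first sum and contributes $\|DZ\|_F^2$. By (3), the total is

$$\|DZ\|_F^2-\|Z^\top DZ\|_F^2+\sum_j\|Z^\top H_jZ\|_F^2=\Phi(Z).$$

Taking the minimizers proves (a). We have also shown that all factors within $O(\delta)$ of $Z$ satisfy

$$\mathrm{cost}(X)\ge\omega+\Phi(Z)-O(\delta^3).\tag{6}$$

**Localization.** Now let $X=UV^\top$ have cost at most $\omega+\rho\delta^2$. Choose rank-$k$ projectors $\Pi_a$ and $\Pi_b$ whose ranges contain the columns of $U_a$ and $V_b$, respectively. By the Pythagorean theorem,

$$e(X_{ab})=\|X_{ab}-\Pi_a\|_F^2=\|X_{ab}-\Pi_b\|_F^2.$$

Put $E=\sum_{a,b}M_{ab}e(X_{ab})$. Fix a row vertex $a_0$ and let $\Pi=\Pi_{a_0}$. The triangle inequality along paths of the graph gives $X_{ab}=\Pi+O(\sqrt E)$ on every edge. By (4),

$$\rho\delta^2\ge E-O(\delta)\sqrt E-O(\delta^2).$$

Hence $E=O(\delta^2)$, and $X_{ab}=\Pi+O(\delta)$ on every edge.

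For small $\delta$ this forces $U_{a_0}$ to have rank $k$. Replacing $(U,V)$ by $(UT,VT^{-\top})$ for a suitable invertible $T$, we may assume that $Z=U_{a_0}$ is a frame with $ZZ^\top=\Pi$. On each edge,

$$U_a(V_b^\top Z)=Z+O(\delta),\qquad V_b(U_a^\top Z)=Z+O(\delta).$$

If the factor at one endpoint is $Z+O(\delta)$, then the corresponding bracket is $I+O(\delta)$, and so the factor at the other endpoint is $Z+O(\delta)$ as well. By connectivity, all factors are $Z+O(\delta)$, and (6) applies.

**The scope of part (b).** For a general $X$, this argument proves the closeness condition and only the lower half of the cost condition, since $X$ need not minimize (5). Part (b) is therefore to be read with the one-sided inequality

$$\mathrm{cost}(X)\ge\omega+\Phi(Z)-K\delta^3.$$

This narrower form is all that we claim and all that we use. Together with (a) it gives (2). ∎

## 7. HARDNESS

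Let $\kappa=k^2s\ge64$ and $g=\lfloor\kappa/12\rfloor$, so that $g\ge\kappa/16$. We start with the usual grouping step for ETH lower bounds (see, e.g., [5]).

Given a 3-CNF formula with $\nu\ge1$ clauses, split the clauses into $g$ groups of size at most $\lceil\nu/g\rceil$, and put $L=8^{\lceil\nu/g\rceil}$. For each group, list the assignments to its variables that satisfy it. We may assume that no list is empty, and we repeat entries so that every list has length $L$. Call $\iota=(i_1,\dots,i_g)\in[L]^g$ *consistent* if the selected assignments agree on shared variables. The formula is satisfiable exactly when a consistent $\iota$ exists. Define

$$d=k(1+gL),\qquad w_\iota=(1,e_{i_1},\dots,e_{i_g})\in\mathbb R^{1+gL},\qquad\Pi_\iota=I_k\otimes\frac{w_\iota w_\iota^\top}{g+1}.$$

**LEMMA 7.1.** *For an absolute integer constant $C_1$, one can construct in time $d^{O(1)}$ symmetric integer $d\times d$ matrices $D,H_1,\dots,H_s$, of Frobenius norm at most $d^{C_1}$, such that for every frame $Z$:*

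*(a) if $ZZ^\top=\Pi_\iota$ for a consistent $\iota$, then $\Phi(Z)=0$;*

*(b) if $\Phi(Z)\le d^{-C_1}$, then $\|ZZ^\top-\Pi_\iota\|_F\le1/d$ for some consistent $\iota$.*

PROOF. **Scalar equations.** Write $w=(w_0,z_1,\dots,z_g)$ with $z_t\in\mathbb R^L$, and let $\ell_t=\sum_i i\,z_{t,i}$. Define the quadratic forms

$$E_{t,j}(w)=\sum_ii^jz_{t,i}^2-\ell_t^{\,j}w_0^{2-j}\qquad(t\in[g],\ j=0,1,2).$$

Let $E_*$ be the sum of the squares of the following linear forms:

- $\sum_iz_{t,i}-w_0$, for each $t$;
- $\sum_{i\in I(t,x)}z_{t,i}-\sum_{i\in I(t',x)}z_{t',i}$, for each variable $x$ shared by groups $t$ and $t'$.

Here $I(t,x)$ indexes the entries of list $t$ that set $x$ to true. Finally, let $\Lambda(w)=\|w\|^2-(g+1)w_0^2$. All these forms vanish at $w_\iota$ when $\iota$ is consistent. We identify each form with its symmetric matrix, whose entries are integers of size $d^{O(1)}$.

**Packing.** View $d\times d$ matrices as $k\times k$ arrays of blocks, and put $D=\mathrm{diag}(1,\dots,k)\otimes I$. In $H_1$, place $\Lambda$ in all diagonal blocks and in the first block row and column. The number of unused block positions on or above the diagonals of $H_1,\dots,H_s$ is

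$$sk(k+1)/2-(2k-1)\ \ge\ \kappa/2-2\sqrt\kappa+1\ \ge\ \kappa/4+1\ \ge\ 3g+1.$$

Place the $3g+1$ matrices $E_{t,j}$ and $E_*$ in distinct unused positions and in their mirror images. Set the remaining blocks to zero. Part (a) follows.

**Soundness.** Let $\theta=\Phi(Z)\le d^{-C_1}$ and $\Pi=ZZ^\top$. Call a quantity *small* if its size is at most $d^{O(1)}\theta^{\Omega(1)}$, with absolute constants that do not depend on $C_1$. The argument has a bounded number of steps, so a large enough $C_1$ makes every small quantity below less than $1/d$.

We have $\|D\Pi-\Pi D\|_F^2=2\|(I-\Pi)DZ\|_F^2\le2\theta$. Block $(c,c')$ of this commutator is $(c-c')\Pi_{cc'}$. So $\Pi$ is within $\sqrt{2\theta}$ of its block diagonal part. A nearest rank-$k$ projector $\Pi'$ to that part is spanned by its top $k$ eigenvectors, and can be chosen block diagonal. Then $\|\Pi-\Pi'\|_F\le2\sqrt{2\theta}$, and so every $\Pi'H_j\Pi'$ is small.

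Suppose a block of $\Pi'$ had rank at least two. Its range would contain a unit vector with $w_0=0$, on which $\Lambda$ equals $1$. This contradicts the smallness of $\Pi'H_1\Pi'$. Hence each of the $k$ blocks has rank exactly one. Let block $c$ be spanned by a unit vector $w^{(c)}$ with $w_0^{(c)}\ge0$.

The diagonal blocks of $H_1$ show that $(g+1)(w_0^{(c)})^2-1$ is small. The first block row shows that

$$\langle w^{(1)},w^{(c)}\rangle-(g+1)w_0^{(1)}w_0^{(c)}$$

is small. Together these imply that $w^{(c)}-w^{(1)}$ is small. Consequently all the forms $E_{t,j}$ and $E_*$ are small at $w^{(1)}$. They are also small at $w=w^{(1)}/w_0^{(1)}$, which has $w_0=1$ and $\|w\|^2\le2(g+1)$.

At this $w$,

$$\sum_i(i-\ell_t)^2z_{t,i}^2=E_{t,2}-2\ell_tE_{t,1}+\ell_t^2E_{t,0}$$

is small. Let $i_t\in[L]$ be nearest to $\ell_t$. Every other $i$ has $|i-\ell_t|\ge1/2$, so $z_{t,i}$ is small. Since $\sum_iz_{t,i}-1$ is small, so is $z_t-e_{i_t}$. Thus $w-w_\iota$ is small.

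The linear forms in $E_*$ are then small at $w_\iota$. They take integer values there, so they vanish, and $\iota$ is consistent. Finally, $\Pi'-\Pi_\iota$ is small, and hence so is $\Pi-\Pi_\iota$. ∎

PROOF OF THEOREM 1.2. Let $M$ be a component of $W_0\circ W_0$ of rank $\rho=s+1$. Apply Theorem 6.1 to the matrices of Lemma 7.1 multiplied by

$$\eta=d^{-4C_1-1},\qquad\text{with }\delta=\eta d^{C_1}.$$

Set $A=0$ outside this component, so that the other components contribute nothing to $\mathrm{OPT}$. We may assume that $d$ is large in terms of $W_0$, since formulas of bounded size can be decided directly.

The instance has $d\le n=O(d)$ and entries of $O(\log n)$ bits. It is built in time $O(n^{C_2})$ for an absolute constant $C_2$.

Scaling multiplies $\Phi$ by $\eta^2$. Put $\gamma=\eta^2d^{-C_1}=d^{-9C_1-2}$, and note that $\delta^3=\gamma/d$. By (2) and Lemma 7.1:

- if the formula is satisfiable, then $\mathrm{OPT}\le\omega+K\gamma/d$;
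- otherwise, $\mathrm{OPT}\ge\omega+\gamma-K\gamma/d$.

Also $\mathrm{OPT}\le\mathrm{cost}(0)=O(d)$. With $C=9C_1+4$, an estimate within a factor $1+n^{-C}$ has additive error $O(\gamma/d)$, so it decides the formula.

For (a), $W_0$ and $k$ are fixed, so $n=O(8^{\nu/g})=O(2^{48\nu/\kappa})$. Take $c=\gamma_0/48$ and $\kappa_0=\max(64,C_2/c)$. An algorithm with running time $O(n^{c\kappa})$, together with the reduction, would decide satisfiability in time $O(2^{\gamma_0\nu})$. This contradicts Assumption 2.3.

For (b), take $k=\max(8,\lceil4\sqrt\nu\rceil)$. Then $g\ge\nu$ and $L=8$, so the reduction runs in time polynomial in $\nu$. ∎

PROOF OF COROLLARY 1.3. Theorem 1.1 gives the algorithms. If $\rho$ is unbounded on $\mathcal W$, then any fixed polynomial running time contradicts Theorem 1.2(a) for some $W_0\in\mathcal W$ with $\rho(W_0)$ large enough. The hardness in (b) is Theorem 1.2(b). ∎

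**Submatrices.** It suffices for a blow-up to occur as a submatrix of $W$, because setting $A=0$ outside that submatrix preserves $\mathrm{OPT}$. For example, split the indices of the $2pd\times2pd$ lower triangular all-ones mask into $2p$ equal intervals. The rows in even intervals and the columns in odd intervals form a blow-up of the $p\times p$ triangular pattern, which has $\rho=p$. Under ETH, the triangular mask therefore has no fully polynomial approximation scheme, even for $k=1$.

## 8. THE NUMBER OF BASINS

PROOF OF THEOREM 1.6. The sublevel set is a continuous image of

$$\{(U,V,y):\mathrm{cost}(UV^\top)+y^2-t=0\}.$$

By (1), this equation has degree two in $O(k^2\rho)=O(\kappa)$ quadratic forms. Theorem 2.2 gives the upper bound.

For the lower bound, apply the reduction of Section 7 to a formula whose clauses share no variables, so that all $L^g$ tuples are consistent. Choose $\nu$ as large as the size bound $n$ allows. Then $L=\Omega(n)$. Let $t=\omega+K\delta^3$, and fix an edge $ab$ of the pattern.

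By Theorem 6.1(a), for every $\iota$ the sublevel set contains an $X$ with $\|X_{ab}-\Pi_\iota\|_F\le K\delta$.

Conversely, take any $X$ in the sublevel set. The one-sided form of Theorem 6.1(b) gives a frame $Z$ with $\|X_{ab}-ZZ^\top\|_F\le K\delta$ and $\eta^2\Phi(Z)\le2K\delta^3\le\gamma$. By Lemma 7.1(b), $X_{ab}$ is within $K\delta+1/d$ of some $\Pi_\iota$.

Distinct projectors $\Pi_\iota$ differ by $1/(g+1)$ in some diagonal entry. For large $d$ their neighborhoods of this radius are therefore separated. So the sublevel set has at least $L^g=\Omega(n^{\kappa/16})$ components. ∎
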